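\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\p}{\partial}
\newcommand{\wh}{\widehat}
\newcommand{\head}[1]{\bigskip\centerline{#1}\nopagebreak\smallskip}

\begin{document}
\title{\large\bf UNIVERSALITY OF THE MATCHING EQUATIONS\\
FOR SYSTEMS OF BALL AND BEAM TYPE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\small
Abstract: Matching control laws are found from a linear system of PDEs, the
$\lambda$-equation. This note shows that every linear system of PDEs is encoded
locally in the $\lambda$-equation of a mechanical system of ball and beam type,
with one unactuated degree of freedom. For analytic systems of this type with two
degrees of freedom, smooth and analytic stabilization by matching are equivalent,
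and the problem contains Poincar\'e's center problem. With three the equivalence
fails: one polynomial family is smoothly stabilizable exactly when a positive
parameter is irrational, and analytically stabilizable exactly when it satisfies a
Diophantine condition. With five the problem is undecidable. Throughout,
stabilization is local, the closed loop energy must be a Lyapunov function, and
quadratic gyroscopic forces are not allowed.

\smallskip
Keywords: Nonlinear control, underactuated systems, matching, small divisors
\end{quote}

\head{1. THE MATCHING CONDITION}

\noindent
This note asks how far the results of Andreev, {\it et al.} (2000) extend. Those
authors reduce the nonlinear matching equations to linear ones, and solve them by
quadratures for a ball and beam. We keep their single unactuated coordinate and the
potential force on it, and vary the mass matrix and the number of actuated
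coordinates. Theorem 1 shows that the resulting linear equations are as general as
linear equations can be. Theorems 2, 3 and 4 show what already happens with two,
three and five degrees of freedom.

\medskip\noindent
Let $g$ be a Riemannian metric and $V$ a function near the origin of $\R^{1+r}$,
with coordinates $x^0=s,x^1,\dots,x^r$. Let $P$ be the $g$-orthogonal projection
onto $X=\p/\p s$. Consider
\begin{equation}\label{open}
\nabla_{\dot\gamma}\dot\gamma+c(\dot\gamma)+\operatorname{grad}V=f(\dot\gamma),
\qquad Pf=0 .
\end{equation}
We say that this system is of {\it ball and beam type} if
\[
g(X,X)=1,\qquad \p V/\p s=x^1,\qquad Pc=0 .
\]
The ball and beam is of this type, with $s$ the displacement of the ball from its
target and $x^1$ the sine of the beam angle. The systems constructed below have
$c=0$, $V=sx^1$ and $g(0)=I$. Their linearization consists of $\ddot s=-x^1$ and
$r$ actuated equations, so it is controllable.

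An input $f$ is a matching control law if it turns (\ref{open}) into
\begin{equation}\label{closed}
\wh\nabla_{\dot\gamma}\dot\gamma+\wh c(\dot\gamma)
+\wh{\operatorname{grad}}\,\wh V=0
\end{equation}
for a nondegenerate metric $\wh g$, a function $\wh V$, and a map $\wh c$ which is
odd in the velocity. The intended Lyapunov function is
$\wh H=\frac12\wh g(\dot\gamma,\dot\gamma)+\wh V$. Put $X^\flat=g(X,\cdot)$. For
every vector field $Z$,
\[
g(X,\nabla_ZZ)=Z(X^\flat(Z))-\tfrac12(L_Xg)(Z,Z).
\]
The same identity holds for $\wh g$ and the field $Y=\lambda X$ which is
$\wh g$-dual to $X^\flat$. Separating the terms of $Pf=0$ by parity and degree in the
velocity, we find that matching means $X^\flat(\wh c\,)=0$ together with
\begin{equation}\label{match}
\wh g(Y,\cdot)=X^\flat,\qquad L_Y\wh g=L_Xg,\qquad Y\wh V=x^1 .
\end{equation}
We work in three classes: analytic germs, smooth ($C^\infty$) germs, and formal
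power series at the origin. In the first class the data are assumed analytic. Call
the system {\it analytically, smoothly} or {\it formally stabilizable} (by matching)
if (\ref{match}) has a solution in that class with
\[
\wh g(0)>0,\qquad d\wh V(0)=0,\qquad D^2\wh V(0)>0 .
\]

\medskip\noindent
The variable $\lambda$ and the reduction to linear equations are due to Auckly,
{\it et al.} (2000). The closest earlier work is Auckly and Kapitanski (2002). For
one unactuated degree of freedom they turn equation (\ref{lam}) below into a system
for one function, and complete it to an involutive system. Where the rank of
(\ref{lam}) drops, they show by an example that solutions may blow up, and advise
trying only the solutions with $\mu=0$. Our results concern these singular
equilibria. Two wider notions of stabilization behave quite differently. With one
unactuated degree of freedom, linear controllability suffices if quadratic gyroscopic
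forces are admitted (Chang, 2014); the oddness of $\wh c$ excludes these.
Gharesifard (2011) also needs only linear controllability, but allows indefinite
$\wh g$, in which case $\wh H$ is not a Lyapunov function.

Write $Y=\sigma X+\mu$ with $\mu=\sum_{a\ge1}\mu^a\p_a$, and use $\nu=X^\flat(Y)$
as an unknown in place of $\sigma$. Applying $L_Y$ to the first equation in
(\ref{match}) gives $\iota_YL_Xg=L_YX^\flat$, that is,
$d\nu=\iota_Y(L_Xg-dX^\flat)$. Since $g(X,X)=1$, we have
$\iota_X(L_Xg-dX^\flat)=0$. This leaves the {\it $\lambda$-equation}
\begin{equation}\label{lam}
d\nu=\sum_{a=1}^r\mu^a\omega_a,\qquad
\omega_a=\sum_{j=0}^r(\p_0g_{aj}-\p_ag_{0j}+\p_jg_{0a})\,dx^j .
\end{equation}
The construction of $\wh g$ and $\wh V$ in the next proof follows Auckly and
Kapitanski (2002).

\begin{lemma}
A system of ball and beam type is stabilizable in one of the three classes if and
only if (\ref{lam}) has a solution in that class with $\mu^1(0)\ne0$. In the smooth
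and analytic classes, such a solution exists as soon as (\ref{match}) has a solution
for which $\wh V$ has a local extremum at $0$, and it yields an exponentially
stabilizing matching control law with $d\wh H/dt\le0$.
\end{lemma}

\begin{proof}
Suppose (\ref{match}) holds, $d\wh V(0)=0$, and $S=D^2\wh V(0)$ is semidefinite.
Differentiating $Y\wh V=x^1$ at $0$ gives $S(Y,\cdot)=dx^1\ne0$. Hence
$\mu^1(0)=S(Y,Y)\ne0$.

Conversely, let $(\nu,\mu)$ solve (\ref{lam}) with $\mu^1(0)\neq0$. Changing its
sign and adding a constant to $\nu$, we may assume $\mu^1(0)>0$ and $\nu(0)>0$. The
corresponding field $Y$ is transverse to $\Sigma=\{x^1=0\}$. Let
$\pi Z=Z-X^\flat(Z)Y/\nu$. Integrate the last two equations of (\ref{match}) along
$Y$, with the initial values
\[
\wh g=\nu^{-1}X^\flat\otimes X^\flat+g(\pi\,\cdot,\pi\,\cdot),\qquad
\wh V=|x|^2\qquad\text{on }\Sigma .
\]
Then $\wh g(0)>0$. The form $\iota_Y\wh g-X^\flat$ vanishes at the points of
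$\Sigma$, and its Lie derivative along $Y$ is $\iota_YL_Xg-L_YX^\flat=0$. So
(\ref{match}) holds. In coordinates $(\tau,x')$ with $Y=\p_\tau$ and $x'\in\Sigma$,
the expansion of $\wh V$ begins with $|x'|^2+\frac12\mu^1(0)\tau^2$. These steps are
valid in each class.

Finally take $\wh c=\pi$. This is the $\wh g$-orthogonal projection onto
$\ker X^\flat$, so matching holds and
$d\wh H/dt=-\wh g(\pi\dot\gamma,\pi\dot\gamma)$. If $e^{zt}v$, $v\neq0$, solves the
linearization of (\ref{closed}), then
\[
z^2\,\wh g(v,\bar v)+z\,\wh g(\pi v,\pi\bar v)+S(v,\bar v)=0 .
\]
Thus $\operatorname{Re}z<0$ unless $v$ is a multiple of $Y(0)$. In that case the
linearized equation reads $z^2X^\flat+dx^1=0$, which is impossible because
$X^\flat(X)=1$ and $dx^1(X)=0$.
\end{proof}

Below, products of $1$-forms are symmetric products, and $\int_0^s$ means
integration of the coefficients in $s$. We will use one rule repeatedly: if $B$ is a
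symmetric $2$-tensor with no $ds$ terms, then adding $\int_0^sB$ to $g$ adds
$B\mu=B(\mu,\cdot)$ to the right side of the $\lambda$-equation.

Consider now an arbitrary linear system with smooth coefficients near $0\in\R^d$,
\begin{equation}\label{lin}
\sum_{i=1}^d\sum_{j=1}^N a^e_{ij}(t)\frac{\p u_j}{\p t_i}
+\sum_{j=1}^N b^e_j(t)u_j=0,\qquad e=1,\dots,E .
\end{equation}
Local solvability of any linear system amounts to solving some system (\ref{lin})
with $u_1(0)\ne0$: name the derivatives as new unknowns, and multiply the right side
by a further unknown $u_1$ subject to $du_1=0$.

\begin{theorem}
For every system (\ref{lin}) there is a system of ball and beam type, with mass
matrix polynomial in the coordinates and in $a^e_{ij}$, $b^e_j$, for which the
following holds in each of the three classes. The restrictions of
$(\mu^1,\dots,\mu^N)$ to a certain coordinate $d$-plane, taken over all solutions of
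the $\lambda$-equation, are exactly the solutions of (\ref{lin}). In particular, the
mechanical system is stabilizable if and only if (\ref{lin}) has a solution with
$u_1(0)\ne0$.
\end{theorem}

\begin{proof}
The actuated coordinates are $x^j$, $x^{ij}$, $t_i$, $y_j$, $z_e$. Put
\[
\varphi_j=dy_j+\sum_e b^e_jz_e\,dt_1,\qquad
\varphi_{ij}=y_j\,dt_i+\sum_e a^e_{ij}z_e\,dt_1 .
\]
Let $A$ run over the indices $j$ and $ij$. Take $V=sx^1$, and let $g$ be the
Euclidean metric plus $2s\sum_A\varphi_A\,dx^A$. The $\lambda$-equation is
\[
d\nu=\sum_A\mu^A\varphi_A+\sum_A\varphi_A(\mu)\,dx^A .
\]
If $u$ solves (\ref{lin}), this is satisfied by $\nu=\sum y_ju_j$, $\mu^j=u_j$,
$\mu^{ij}=\p u_j/\p t_i$, with the other components of $\mu$ equal to zero.
Conversely, every solution satisfies
\[
\frac{\p\nu}{\p y_j}=\mu^j,\qquad \frac{\p\nu}{\p z_e}=0,\qquad
\frac{\p\nu}{\p t_i}=\sum_jy_j\mu^{ij}+\delta_{i1}\sum_ez_eR_e,
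\]
where $R_e=\sum a^e_{ij}\mu^{ij}+\sum b^e_j\mu^j$. On the $t$-plane, equality of the
mixed derivatives of $\nu$ in $(t_i,y_j)$ gives $\mu^{ij}=\p\mu^j/\p t_i$, and
equality of those in $(t_1,z_e)$ gives $R_e=0$. This is (\ref{lin}). The last
assertion follows from Lemma 1.
\end{proof}

\begin{corollary}
Some polynomial system of ball and beam type is formally stabilizable but not
smoothly stabilizable.
\end{corollary}

\begin{proof}
Put $t=t_1+it_2$ and $v=u_2+iu_3$. Apply Theorem 1 to the real form of
\[
du_1=0,\qquad \p v/\p\bar t=0,\qquad t^2\,\p v/\p t+v=t\,u_1 .
\]
With $u_1=1$, the only formal solution is Euler's divergent series
$v=\sum_{k\ge0}(-1)^kk!\,t^{k+1}$. A smooth solution would be holomorphic, so there
is none.
\end{proof}

\head{2. TWO AND THREE DEGREES OF FREEDOM}

\noindent
For $r=1$ there is a single form $\omega=\omega_1$, and Lemma 1 asks for a
nonvanishing integrating factor. One exists if $\omega(0)\ne0$. For the ball and
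beam, in the notation of Andreev, {\it et al.} (2000), $\omega$ is a nonvanishing
multiple of $s\,d\theta$, where $s$ is measured from the pivot. So the ball can be
stabilized by matching at every point except the pivot. Zeros of $\omega$ are forced
by symmetry whenever the mass matrix is an even function of the coordinates.

Write $y=x^1$. Every form $\omega=A\,ds+B\,dy$ occurs, for by (\ref{lam}) it belongs
to the system
\begin{equation}\label{two}
g_\omega=ds^2+\Big(\int_0^sA\Big)\,ds\,dy+\Big(1+\int_0^sB\Big)\,dy^2,
\qquad V=sy .
\end{equation}
We use two known theorems on a nonzero analytic $1$-form $\omega$ in the plane. A
first integral is a solution of $d\nu\wedge\omega=0$.
\begin{itemize}
\item Every nonconstant formal first integral has the form $L(F)$, where $F$ is a
convergent complex series with $F(0)=0$ and $L$ is a formal complex series in one
variable (Mattei and Moussu, 1980).
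\item If $\omega=s\,ds+y\,dy+(\text{higher order terms})$ has a {\it center}, that
is, all its integral curves near $0$ are closed, then it has a real analytic first
integral $\frac12(s^2+y^2)+\cdots$ (Poincar\'e and Lyapunov; see Moussu, 1982).
\end{itemize}

\begin{theorem}
(a) For an analytic system of ball and beam type with two degrees of freedom,
formal, smooth and analytic stabilizability are equivalent.

(b) If $\omega=s\,ds+y\,dy+(\text{higher order terms})$ is analytic, then
(\ref{two}) is stabilizable if and only if $\omega$ has a center.
\end{theorem}

\begin{proof}
(a) It suffices to pass from formal to analytic, and we may assume
$\omega\not\equiv0$. Let $d\nu=\mu^1\omega$ formally, with $\mu^1(0)\ne0$ and
$\nu(0)=0$. Write $\nu=L(F)$, and let $k\geq 1$ be the order of $L$. Then $d\nu$ is
a unit times $d(F^k)$, so $d(F^k)=m\,\omega$ for a formal unit $m$. A formal power
series which is a quotient of convergent series converges, so $m$ converges. Divide
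by $m(0)$, take real parts, and apply Lemma 1.

(b) If $d\nu=\mu^1\omega$ with $\mu^1(0)\ne0$, then $\nu$ has a nondegenerate
extremum, and its level curves near $0$ are closed. Conversely, the first integral
$\nu$ of a center satisfies $B\,\p_s\nu=A\,\p_y\nu$. Since $A$ and $B$ are local
coordinates, $d\nu=\mu^1\omega$ with $\mu^1$ analytic. The linear terms give
$\mu^1(0)=1$.
\end{proof}

One more actuated coordinate, $w$, allows us to put an inhomogeneous term into the
$\lambda$-equation.

\begin{lemma}
Let $g'$ be a metric in the variables $(s,z^a)$ with $g'(X,X)=1$, and let
$\omega'_a$ be its forms (\ref{lam}). Let $U$ and $\eta=\sum\eta_a\,dz^a$ depend on
$(s,z)$, with $U(0)=1$ and $\eta(0)=0$. The system
\begin{equation}\label{susp}
g=g'+dw^2+\int_0^s(U\,dw+\eta)^2,\qquad V=sw
\end{equation}
is of ball and beam type, with $x^1=w$. It is stabilizable in one of the three
classes if and only if there are functions $G$ and $m^a$ of $(s,z)$ in that class
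with
\begin{equation}\label{inh}
U\,dG=\eta+\sum m^a\omega'_a .
\end{equation}
\end{lemma}

\begin{proof}
The $\lambda$-equation is $d\nu=M\,(U\,dw+\eta)+\sum\mu^a\omega'_a$, where $a$ runs
over the $z$-coordinates and $M=U\mu^w+\eta(\mu)$. We may use $M$ as an unknown in
place of $\mu^w$, and $M(0)=\mu^w(0)$. Given (\ref{inh}), take $\nu=w+G$, $M=1/U$,
$\mu^a=m^a/U$. Conversely, if $M(0)\ne0$ then $\p_w\nu(0)\ne0$, so the level set of
$\nu$ through $0$ is a graph $w=-G(s,z)$. Pull the equation back to this graph and
divide by $M$.
\end{proof}

The next example shows that Theorem 2(a) does not extend to three degrees of
freedom. For $\beta>0$ put $V=sw$ and
\begin{equation}\label{three}
g=ds^2+\beta sy\,ds\,dy+(1+\tfrac12s^2)\,dy^2+dw^2
+\int_0^s\big((1-s)(1-y)\,dw+s\,dy\big)^2 .
\end{equation}
The entries of this mass matrix are polynomials of degree at most five.

\begin{theorem}
System (\ref{three}) is smoothly stabilizable if and only if $\beta$ is irrational.
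It is analytically stabilizable if and only if there is an $\varepsilon>0$ such that
\begin{equation}\label{dio}
|j-\beta k|\ge\varepsilon^{\,j+k}\qquad\text{for all integers }j,k\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
This is (\ref{susp}) with $U=(1-s)(1-y)$, $\eta=s\,dy$ and $g'=g_\omega$, where
$\omega=\beta y\,ds+s\,dy$. The field $Z=s\p_s-\beta y\p_y$ annihilates $\omega$.
Conversely, if $Z$ annihilates $A\,ds+B\,dy$, then $sA=\beta yB$. So $B=sm$ and
$A=\beta ym$ for some $m$ in the same class, and the form is $m\,\omega$. Hence
(\ref{inh}) is equivalent to
\begin{equation}\label{coh}
ZG=\frac{\eta(Z)}U=-\beta\sum_{j,k\ge1}s^jy^k .
\end{equation}
Now $Z(s^jy^k)=(j-\beta k)s^jy^k$. For rational $\beta$ there is therefore no formal
solution. For irrational $\beta$ the only one, up to a constant, is
\[
G=-\beta\sum_{j,k\ge1}\frac{s^jy^k}{j-\beta k},
\]
and it converges near $0$ exactly when (\ref{dio}) holds.

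It remains to find a smooth solution for every irrational $\beta$. We use the
standard argument at a hyperbolic point, which goes back to Sternberg (1958). By
Borel's lemma, some smooth $G_1$ has the series above as its Taylor series. Then
$R=\eta(Z)/U-ZG_1$ vanishes to infinite order at $0$. Cut $R$ off away from $0$ so
that it has compact support. Let $\chi$ be smooth off the origin, homogeneous of
degree zero, equal to $0$ for $|s|\le|y|$ and to $1$ for $|s|\ge2|y|$. Then
$R_1=\chi R$ and $R_2=R-R_1$ are smooth. For every $l$, each derivative of $R_1$ is
$O(|s|^l)$ and each derivative of $R_2$ is $O(|y|^l)$, uniformly in the plane.
Therefore
\[
G_2=\int_{-\infty}^0R_1(e^ts,e^{-\beta t}y)\,dt
-\int_0^\infty R_2(e^ts,e^{-\beta t}y)\,dt
\]
converges locally uniformly with all derivatives, and $ZG_2=R$. So $G_1+G_2$ solves
(\ref{coh}) near $0$.
\end{proof}

Condition (\ref{dio}) holds for $\beta=\sqrt2$. It fails for the irrational number
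$\beta=\sum1/k_i$, where $k_1=2$ and $k_{i+1}=2^{k_i^2}$: for $k=k_i$ there is a
positive integer $j<k$ with $0<\beta k-j\le2k\,2^{-k^2}$.

\head{3. FIVE DEGREES OF FREEDOM}

\noindent
Formal solvability of linear PDEs with polynomial coefficients is undecidable (Denef
and Lipshitz, 1984). Theorem 1 transfers this to formal matching, at the cost of a
large number of coordinates. A different construction needs only five.

A two-counter machine has finitely many states, among them an initial state and a
different halting state. In a non-halting state it either adds one to a counter, or
tests a counter for zero and subtracts one if it is positive. The next state depends
only on the present state and the outcome of the test. No algorithm decides whether
such a machine, started with empty counters, halts (Minsky, 1967).

\begin{theorem}
From a two-counter machine one can compute a system of ball and beam type with five
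degrees of freedom, whose mass matrix and potential are polynomials with rational
coefficients, with the following property. If the machine runs forever, the system
is analytically stabilizable. If it halts, the system is not formally stabilizable.
Hence stabilizability of such systems is undecidable in each of the three classes.
\end{theorem}

We first express halting by one congruence. The coding of the machine by a map which
is linear on residue classes follows Conway (1972).

\begin{lemma}
From the machine one can compute $\Delta,b,c_0,\dots,c_K\in\mathbb Z[x,y]$ and
$\phi_0,\dots,\phi_K\in\{x,y\}$, with $\Delta(0)=0$ and $\phi_k$ dividing neither
$\Delta$ nor $c_k$, such that
\begin{equation}\label{ker}
b+\sum_{k=0}^Kc_k\,f_k(\phi_k)\equiv0\pmod\Delta
\end{equation}
has a solution in convergent series $f_k$ of one variable if the machine runs
forever, and has no solution in formal series if it halts.
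\end{lemma}

\begin{proof}
Name the states by distinct primes $q>5$, and let $p$ be six times their product.
Code the state $q$ with counters $j_1,j_2$ at time $t$ by $q\,2^{j_1}3^{j_2}5^t$,
and let $n_0$ be the initial code. Call a positive integer {\it active} if exactly
one state divides it, and this is not the halting state. A step of the machine sends
an active $n$ to an integer $C(n)$, and $C(n)/n$ depends only on $n$ modulo $p$. So
for each active $i<p$ there are positive integers $A_i,D_i$ with
$C(pl+i)=A_il+D_i$ for all $l\ge0$. Since $C$ raises the exponent of $5$ by one,
$A_i\ne p$. Consider the equation
\begin{equation}\label{flow}
\sum_{n\ \rm active}a_n\big(x^n-x^{C(n)}\big)=x^{n_0}.
\end{equation}
If the machine runs forever, the indicator function of the orbit of $n_0$ is a
solution. Suppose it halts with code $n_*$. The set of integers whose orbit contains
$n_*$ is finite, because $C$ is finite-to-one and raises the exponent of $5$. This
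set contains $n_0$, and it contains an active $n$ exactly when it contains $C(n)$.
Summing the coefficients of (\ref{flow}) over this set gives $0=1$.

Define $F_i$ by $F_i(iy)=\sum_l a_{pl+i}y^l$, and put $u_i(x)=F_i(ix^p)$ and
$v_i(x)=F_i(ix^{A_i})$. These series converge when the $a_n$ are bounded. The
definitions of $u_i,v_i$ and equation (\ref{flow}) say that
\begin{align*}
u_i(x)-F_i(y)&\equiv0\pmod{y-ix^p},\\
v_i(x)-F_i(y)&\equiv0\pmod{y-ix^{A_i}},\\
\textstyle\sum_i\big(x^iu_i(x)-x^{D_i}v_i(x)\big)-x^{n_0}&\equiv0\pmod{y-x}.
\end{align*}
Write these as $R_e\equiv0\pmod{\Delta_e}$, and let $\Delta=\prod\Delta_e$. The
$\Delta_e$ are pairwise non-associate primes of the ring of formal, or convergent,
series. So the system is equivalent to
$\sum R_e\Delta/\Delta_e\equiv0\pmod\Delta$. This is (\ref{ker}), with the unknowns
$u_i,v_i,F_i$ renamed $f_k$. At $x=0$, the polynomial $\Delta$ and the coefficients
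of $u_i$ and $v_i$ are powers of $y$. At $y=0$, $\Delta$ is a nonzero monomial, and
the coefficient of $F_i$ is a nonzero monomial times $x^p+x^{A_i}$.
\end{proof}

\begin{proof}[Proof of Theorem 4]
The coordinates are $s,w,x,y,z$. Each unknown $f_k$ will live on a surface
$S_k=\{\ell_k=0\}$ in $(x,y,z)$-space, and (\ref{ker}) will be the condition for
gluing these surfaces along their common curve. Put
\[
\ell_k=z-k\Delta,\qquad h=\prod_{k=0}^K\ell_k,\qquad h_k=h/\ell_k,\qquad
W_k=\Delta c_kh_k^4,
\]
\[
\vartheta=\Delta\,dz-z\,d\Delta,\qquad J=2\,dx\,dy+\vartheta^2 .
\]
Note that $\det J=-\Delta^2\not\equiv0$, and that the prime $\ell_k$ does not divide
$W_k$. With the Euclidean gradient and cross product in $(x,y,z)$, define
\[
Z_k=(3W_k\nabla\ell_k+\ell_k\nabla W_k)\times\nabla\phi_k,\qquad
Z=\sum_kh_k^2Z_k .
\]
The field $Z_k$ annihilates $\phi_k$ and $\ell_k^3W_k$, and is tangent to $S_k$. In
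the coordinates $(x,y)$ on $S_k$ it is $\pm3W_k$ times the derivative in the
variable other than $\phi_k$. Also $Z\equiv h_k^2Z_k\pmod{\ell_k^2}$, so $\ell_k$
does not divide $Z$.

Since $\vartheta=\Delta\,d\ell_k-\ell_k\,d\Delta$, the function $\vartheta(Z_k)$ is
divisible by $\ell_k$. Moreover $dx(Z_k)\,dy(Z_k)=0$. Hence each $\ell_k^2$ divides
$J(Z,Z)$, and $J(Z,Z)=h^2\rho$ for a polynomial $\rho$. Put
\[
\xi=JZ,\qquad G_0=h^3\Delta\,b\,z^K,\qquad e=Z(G_0)/h^2 .
\]
The system is (\ref{susp}) with the polynomial data
\[
U=1+s\rho,\qquad \eta=s\,e\,\xi,\qquad
g'=ds^2+dx^2+dy^2+dz^2+\int_0^s\big(Uh^2J-s\,\xi^2\big).
\]
Equation (\ref{inh}) says that $G$ is independent of $s$ and that, for some vector
$m=(m^x,m^y,m^z)$,
\begin{equation}\label{five}
U\,(dG-h^2Jm)=s\,(e-\xi(m))\,\xi .
\end{equation}
Normalize $G(0)=0$. We show in three steps that (\ref{five}) has a formal solution
exactly when (\ref{ker}) does.

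\smallskip\noindent
{\it Step 1. Given $G(x,y,z)$, equation (\ref{five}) can be solved for $m$ if and
only if}
\begin{equation}\label{cond}
dG=h^2Jm_0\ \text{ for some }m_0(x,y,z),\qquad\text{and}\qquad
h^4\mid Z(G-G_0).
\end{equation}
Setting $s=0$ in (\ref{five}) gives the first condition, with $m_0=m|_{s=0}$. It
implies $\xi(m_0)-e=Z(G-G_0)/h^2$. After cancelling $J$, equation (\ref{five})
becomes
\[
Uh^2(m-m_0)=s\,(\xi(m)-e)\,Z .
\]
Divide by $s$ and set $s=0$. Then $h^2$ divides $(\xi(m_0)-e)Z$, and hence divides
$\xi(m_0)-e$. This is the second condition. Conversely, if $\xi(m_0)-e=h^2\kappa$,
then $m=m_0+s\kappa Z$ has $\xi(m)-e=Uh^2\kappa$ and is a solution.

\smallskip\noindent
{\it Step 2. The first condition in (\ref{cond}) holds if and only if
$G=h^3\Delta^2F$ for some series $F$.}

If $G$ has this form, then $\Delta\,dz=\vartheta+z\,d\Delta$ shows that
$dG=h^2\Delta(a_1\,dx+a_2\,dy+a_3\vartheta)$ for some series $a_1,a_2,a_3$. Take
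\[
m_0=\big(\Delta a_2,\ \Delta a_1,\ a_3+z(\Delta_xa_2+\Delta_ya_1)\big).
\]
Conversely, let $dG=Jv$ with $v=h^2m_0$. Since $\ell_k^2$ divides $dG$ and $G(0)=0$,
expansion in the coordinates $(x,y,\ell_k)$ shows that $\ell_k^3$ divides $G$. Thus
$h^3$ divides $G$, and so does $z=\ell_0$. From $G_z=\Delta\,\vartheta(v)$ we get
$G=\Delta H$, where $H=\int_0^z\vartheta(v)\,dz$. The other two components of
$dG=Jv$ give
\[
v^y\equiv\Delta_x(H+zH_z),\qquad v^x\equiv\Delta_y(H+zH_z)\pmod\Delta .
\]
Therefore
\[
H_z=\vartheta(v)\equiv-2z\Delta_x\Delta_y(H+zH_z)\pmod\Delta .
\]
Since $H$ vanishes at $z=0$, induction on the power of $z$ shows that $\Delta$
divides $H$. As $h$ and $\Delta$ are coprime, $h^3\Delta^2$ divides $G$.

\smallskip\noindent
{\it Step 3. Some $G=h^3\Delta^2F$ satisfies the second condition in (\ref{cond}) if
and only if (\ref{ker}) is solvable.}

Put $T=\Delta F-bz^K$. Then $G-G_0=h^3\Delta T=\ell_k^3W_k\cdot T/(c_kh_k)$. Allowing
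denominators prime to $\ell_k$, we have
\[
Z(G-G_0)\equiv h_k^2\,\ell_k^3W_k\;Z_k\Big(\frac T{c_kh_k}\Big)\pmod{\ell_k^4}.
\]
So $\ell_k^4$ divides $Z(G-G_0)$ exactly when the restriction of $T/(c_kh_k)$ to
$S_k$ has zero derivative in the variable other than $\phi_k$. This means that the
restriction is a Laurent series $f_k(\phi_k)$. (For $\phi_k=x$, expand it in the
field $\R((x))((y))$, where the kernel of $\p_y$ is $\R((x))$.) On $S_k$, the
denominator $c_kh_k$ is a nonzero constant times $c_k\Delta^K$, which $\phi_k$ does
not divide. Hence $f_k$ has no pole. The second condition in (\ref{cond}) thus says
that
\[
\Delta F\equiv bz^K+\sum_kc_kh_k\,f_k(\phi_k)\pmod h
\]
for some power series $f_k$. Modulo $\Delta$ we have $h_k\equiv z^K$ and
$h\equiv z^{K+1}$, so the coefficient of $z^K$ gives (\ref{ker}). Conversely, if
(\ref{ker}) holds, then $\Delta$ divides the right side, and we take $F$ to be the
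quotient.

\smallskip
If the $f_k$ converge, so do $F$, $G$, $m_0$, $\kappa$ and $m$, since they are
obtained by ring operations, differentiation and exact division. Lemmas 2 and 3
finish the proof.
\end{proof}

\head{4. CONCLUSION}

\noindent
The explicit solution for the ball and beam depends on its particular mass matrix.
Among systems of the same type, finding all matching control laws includes solving
every linear system of PDEs locally. Two is the largest number of degrees of freedom
for which smooth stabilizability of an analytic system of this type always implies
analytic stabilizability. In the examples that show these limits, the rank of the
forms $\omega_a$ drops at the equilibrium, and we claim nothing about generic
systems.

Two questions remain. Is stabilizability of polynomial systems of ball and beam type
decidable with two, three or four degrees of freedom? By Theorem 2(b), an algorithm
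for two would decide the center problem for the polynomial forms considered there.
And how many degrees of freedom are needed in Corollary 1? Theorem 2(a) shows only
that there must be at least three.

\head{REFERENCES}
\begin{description}\setlength{\itemsep}{0pt}
\item Andreev, F., D. Auckly, L. Kapitanski, A. Kelkar, and W. White (2000).
Matching control laws for a ball and beam system. {\it Proc. IFAC Workshop on
Lagrangian and Hamiltonian Methods for Nonlinear Control}, Princeton, pp. 161--162.
arXiv:math/0003177.
\item Auckly, D., and L. Kapitanski (2002). On the $\lambda$-equations for matching
control laws. {\it SIAM J. Control Optim.}, {\bf 41}, 1372--1388.
\item Auckly, D., L. Kapitanski, and W. White (2000). Control of nonlinear
underactuated systems. {\it Commun. Pure Appl. Math.}, {\bf 53}, 354--369.
\item Chang, D. E. (2014). On the method of interconnection and damping assignment
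passivity-based control for the stabilization of mechanical systems.
{\it Regular and Chaotic Dynamics}, {\bf 19}, 556--575.
\item Conway, J. H. (1972). Unpredictable iterations. {\it Proc. 1972 Number Theory
Conference}, Boulder, CO, pp. 49--52.
\item Denef, J., and L. Lipshitz (1984). Power series solutions of algebraic
differential equations. {\it Math. Ann.}, {\bf 267}, 213--238.
\item Gharesifard, B. (2011). Stabilization of systems with one degree of
underactuation with energy shaping: a geometric approach.
{\it SIAM J. Control Optim.}, {\bf 49}, 1422--1434.
\item Mattei, J.-F., and R. Moussu (1980). Holonomie et int\'egrales premi\`eres.
{\it Ann. Sci. \'Ecole Norm. Sup.} (4), {\bf 13}, 469--523.
\item Minsky, M. (1967). {\it Computation: Finite and Infinite Machines}.
Prentice-Hall, Englewood Cliffs, NJ.
\item Moussu, R. (1982). Une d\'emonstration g\'eom\'etrique d'un th\'eor\`eme de
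Lyapunov--Poincar\'e. {\it Ast\'erisque}, {\bf 98--99}, 216--223.
\item Sternberg, S. (1958). On the structure of local homeomorphisms of Euclidean
$n$-space, II. {\it Amer. J. Math.}, {\bf 80}, 623--631.
\end{description}

\end{document}
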